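# The learnability frontier of action–outcome coupling: sharp limits for certifying deterministic policies from balanced Gaussian logs

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A log can show that outcomes respond to decisions and still be too small to certify any particular policy. Dang, Phung, Nguyen and Nguyen measure responsiveness by the action–outcome coupling and conjecture that certification begins at a coupling of $\kappa'/n$. We determine the smallest possible constant, in the worst case over response surfaces, for a balanced, uniformly randomised log with $S$ states, $K$ actions and Gaussian outcomes of known variance. For deterministic policies compared with the logging policy, at fixed level and power, the constant has order $\sqrt{SK}+K^2/\log K$. We give it up to a factor $1+o(1)$ as $SK\to\infty$. It is asymptotically the detection threshold when $S\gg K^3/\log^2K$, and exceeds that threshold by an unbounded factor when $S\ll K^3/\log^2K$. The optimum is attained by fitting and certifying the greedy policy on the same rows, whereas every honest split needs order $SK^2$. If effects are bounded by the noise standard deviation, the honest-split frontier falls as $n^{-1/2}$ until $n$ reaches order $S^2K^3$. The upper bounds rest on a finite-sample comparison between Gaussian greedy selection and softmax selection.

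## 1. Introduction

A firm that has randomised a decision across customer segments will eventually want to stop randomising and assign one action to each segment. Before it does, it needs evidence that the new rule is better than the randomisation it replaces. A significant omnibus test shows only that the action matters somewhere. This paper asks how much more signal is needed to certify the rule.

Dang et al. [1] pose the question in terms of the action–outcome coupling $\mathcal D$, the average within-state variance of the expected outcome across actions. Their Proposition 3 puts the detectability frontier at about $\lambda/n$ on the normalised scale, where $\lambda$ is the noncentrality that the omnibus test requires. They conjecture a second frontier, $\kappa'/n$, above which a learner certifies an improvement on an honest split, and they calibrate $\kappa'$ empirically. They require a split because their Theorem 2 shows that an in-sample Wald interval issues false licences with probability tending to one as the number of states grows.

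We ask how small $\kappa'$ can be, over all learners and all certificates. Like the detectability frontier, ours is a guarantee for every response surface with a given coupling. Table 1 summarises the answer.

**Table 1.** Smallest value of $n\mathcal D/\sigma^2$ that guarantees success, for a balanced Gaussian log with unrestricted effects and fixed level and power.

| Task | Frontier | Source |
|---|---|---|
| Detect the coupling | $\lambda\asymp\sqrt{SK}$ | classical |
| Certify a randomised policy | exactly $\lambda$ | Scheffé's argument (Proposition 1) |
| Certify a deterministic policy | $\asymp\sqrt{SK}+K^2/\log K$ | Theorems 2 and 3 |
| Certify a deterministic policy on an honest split | $\asymp SK^2$ | Theorem 3 |

The paper makes three contributions, all in this model:

(i) tail bounds for the true gain of the greedy policy that hold for any number of states (Theorem 1);

(ii) the asymptotically exact frontier for deterministic policies, with a lower bound against every procedure and a matching certificate that reuses the training rows (Theorem 2);

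(iii) the order of the frontier with and without splitting, for every $S$ and $K$ and for any effect bound of at least one cell standard error (Theorem 3). This shows a polynomial cost of splitting and locates the sample size at which the conjectured $1/n$ law begins.

## 2. Related work

*Policy learning.* The state-wise greedy policy is Manski's conditional empirical success rule [2]. Its regret, and that of related rules, has been studied extensively [2, 3, 4], recently with many cells and weak signals [5]. Regret compares a policy with the optimum. We need the probability that it falls below the logging policy, at signal levels where regret bounds do not determine that sign.

*Certifying an improvement.* High-confidence policy improvement tests a candidate on held-out rows [6]. Recent work tests the benefit of personalisation [7] and studies instance-optimal sequential certification [8]. The closest question is that of Bastani, Bastani and Chen [9]. They distinguish finding an improving policy from deciding that one exists, and prove a gap for monotone algorithms. Kong, Valiant and Brunskill [10] separate estimating the optimal value from learning a policy. Our baseline is the randomised logging policy, our signal is measured by the coupling, and the lower bound of Theorem 2 places no restriction on the algorithm.

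*Inference after selection.* The first two rows of Table 1 come from Scheffé [11] and the theory of Gaussian detection [12]. Splitting is known to be inadmissible among conditional tests [13], and unconditional inference can improve on conditional inference [14, 15]. Chen et al. [16] estimate the welfare of compound selection rules without a split. We quantify the cost of splitting as a polynomial gap between two minimax frontiers.

*Random choice.* Maximising utilities with Gumbel noise gives exactly the softmax rule [17]. For that rule the analogue of Theorem 1(a) is Jensen's inequality. We transfer it to Gaussian noise at every $K$, using inequalities of Sampford [18] and Prékopa [19].

## 3. The model and the frontiers

### 3.1. Setting and notation

There are $S$ equally likely states and $K\ge2$ actions. The log has $m$ rows in every state–action cell, with $m$ even, so $n=SKm$. Outcomes are independent $\mathcal N(Q(s,a),\sigma^2)$ with $\sigma$ known. The logging policy and the reference design are uniform. This is the model of Proposition 3 in [1], specialised to a balanced saturated design with known variance.

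Let $\bar Q(s)$ be the average of $Q(s,\cdot)$, and put
$$\theta_{sa}=\sqrt m\,\{Q(s,a)-\bar Q(s)\}/\sigma .$$
Then $\theta$ lies in the space $\Theta$ of arrays whose entries sum to zero within each state. Its dimension is $d=S(K-1)$. The centred, standardised cell means are $X=\theta+Z$, with $Z$ standard Gaussian on $\Theta$. The coupling and the improvement of a deterministic policy $\pi$ over logging satisfy
$$\|\theta\|^2=\frac{n\mathcal D}{\sigma^2},\qquad \Delta(\pi)=\sigma\sqrt{\frac{K}{nS}}\;G_\theta(\pi),\qquad G_\theta(\pi):=\sum_s\theta_{s,\pi(s)} .\tag{1}$$
For a randomised policy, $G_\theta(\pi)=\sum_{s,a}\pi(a\mid s)\theta_{sa}$. In lower bounds we fix $\bar Q\equiv0$, so that $X$ is sufficient.

*Bounded effects.* For $M\in[1,\infty]$, let $\Theta_M=\{\theta\in\Theta:\|\theta\|_\infty\le M\}$. A known bound $|Q-\bar Q|\le R$ corresponds to $M=R\sqrt m/\sigma$.

*Notation.* Fix $\alpha,\beta\in(0,1)$ with $\alpha<1-\beta$. Constants in $\asymp$ depend only on these two numbers. Write $z_p=\Phi^{-1}(p)$, and let $m_K$ be the expected maximum of $K$ independent standard normals. Set
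$$\tau=\frac{K}{K-1}\,m_K,\qquad A=\frac K\tau,\qquad \omega(u)=1+ue^{1+u}.$$
Both $\tau$ and $A$ exceed one, $\tau\asymp\sqrt{\log K}$, and $\tau\sim\sqrt{2\log K}$ as $K\to\infty$.

The *coupling test* rejects when $\|X\|^2>\chi^2_{d,1-\alpha}$. It has power $1-\beta$ at $\|\theta\|^2=\lambda$, and $\lambda\sim(z_{1-\alpha}+z_{1-\beta})\sqrt{2d}$ as $d\to\infty$.

### 3.2. Certificates

A procedure returns a policy $\hat\pi$ and decides whether to license it. It may use auxiliary randomness. A licence is *false* if $G_\theta(\hat\pi)\le0$.

**Definition 1** (Frontier). *A procedure is valid if its probability of a false licence is at most $\alpha$ at every $\theta\in\Theta_M$. The frontier of a class of procedures is the infimum of the $\Lambda$ for which some valid member licenses with probability at least $1-\beta$ at every $\theta\in\Theta_M$ with $\|\theta\|^2\ge\Lambda$.*

A frontier $\kappa$ corresponds to the partial coupling $\kappa/(n+\kappa)$ of [1]. We write $\kappa_{\rm det}$ for the frontier of all procedures that return a deterministic policy.

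We write $\kappa_{\rm split}$ for the frontier of those that also use an *honest split*. Such a procedure divides the rows without looking at outcomes and chooses $\hat\pi$ from the training fold. For every value of that fold, it applies a level-$\alpha$ test of $G_\theta(\hat\pi)\le0$ to the evaluation fold. The learner, the fold sizes and the test are otherwise arbitrary.

**Proposition 1** (Randomised policies; after Scheffé [11]). *For $M=\infty$, the frontier for randomised policies is $\lambda$. In particular $\kappa_{\rm det}\ge\lambda$.*

*Proof.* At $\theta=0$ every licence is false, so a valid procedure is a level-$\alpha$ test. The coupling test is the Neyman–Pearson test against the uniform prior on any sphere centred at zero. This gives the lower bound.

Conversely, license $\hat\pi(a\mid s)=(1+X_{sa}/\|X\|_\infty)/K$ when the coupling test rejects. A false licence implies $\langle\theta,X\rangle\le0$, and hence $\|Z\|^2\ge\|X\|^2>\chi^2_{d,1-\alpha}$. □

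## 4. Theory

### 4.1. The true gain of the greedy policy

The greedy policy plays $\arg\max_aX_{sa}$ in state $s$. Write $G$ for its gain $G_\theta$. This gain is governed by a *damped coupling*, which counts small effects quadratically and large ones linearly:
$$\mathcal E(\theta)=\frac1K\sum_{s,a}\frac{(\tau\theta_{sa})^2}{1+\tau|\theta_{sa}|}.$$

**Theorem 1** (Greedy gain).

(a) *For every $S$, $K$ and $\theta\in\Theta$, $\ \mathbb E\,e^{-\tau G}\le1$.*

(b) *For every $S$, $K$, $\theta\ne0$ and $y\ge0$, $\ \Pr(\tau G\le y)\le 33(2+y)/\mathcal E(\theta)$.*

(c) *Fix $u>0$. As $K\to\infty$, uniformly over $S$ and over $\|\theta\|\ge uA$,*
$$\Pr(G\le0)\le 1/\omega(u)+o(1).$$

*Proof.* In each state, greedy selection stochastically dominates a softmax rule whose weights are continued linearly above a cut-off. The three parts are computations for that rule. Details are in Appendices A.1 and A.2. □

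By (1) and part (a), the greedy policy satisfies
$$\Pr\Big(\Delta\le-\frac{u\sigma}{\tau}\sqrt{\frac K{nS}}\Big)\le e^{-u}\qquad\text{for all }u\ge0 .$$
At fixed $n$ and $K$, its in-sample optimism on a decoupled log grows as $\sqrt S$ [1]. The bound on its true loss shrinks as $1/\sqrt S$, on every response surface.

### 4.2. The exact frontier

Let $u_\star>0$ solve $\alpha\,\omega(u_\star)=1-\beta$, and put $\zeta(u)=z_{1-\beta}-z_{\alpha\omega(u)}$. This function decreases from $z_{1-\alpha}+z_{1-\beta}$ at $u=0$ to zero at $u_\star$.

**Theorem 2** (Learnability frontier). *Let $M=\infty$. Along every sequence of designs with $d\to\infty$,*
$$\kappa_{\rm det}=(1+o(1))\,\kappa_0,\qquad \kappa_0:=\max_{0\le u\le u_\star}\Big\{u^2A^2+\zeta(u)\sqrt{2d}\Big\}.\tag{2}$$
*The upper bound is attained by the greedy policy, fitted and certified on the same rows.*

*Proof.* For the lower bound, one harmful action contributes about $u^2A^2$ to $\|\theta\|^2$. The other actions in its state are neutral or slightly beneficial, and are too close to be told apart. Validity then limits the licence probability to $\alpha\omega(u)+o(1)$. A further $\zeta(u)\sqrt{2d}$ can be spread over the remaining states before any test at that level reaches power $1-\beta$. Theorem 1 supplies the matching upper bound. Details are in Appendix A.4. □

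*Corollary* 1 (When the coupling test is a certificate). Let $M=\infty$.

(i) If $S\log^2K/K^3\to\infty$, then $\kappa_{\rm det}/\lambda\to1$. Licensing the greedy policy whenever the coupling test rejects has worst-case false-licence rate $\alpha+o(1)$.

(ii) If $S\log^2K/K^3\to0$, then $\kappa_{\rm det}\sim u_\star^2K^2/(2\log K)$ and $\kappa_{\rm det}/\lambda\to\infty$. For every learner of deterministic policies, licensing whenever the coupling test rejects has worst-case false-licence rate tending to one.

At $\alpha=0.05$ and $\beta=0.2$ we have $u_\star\approx1.38$, so the frontier in (ii) is asymptotically about $0.96\,K^2/\log K$.

### 4.3. Splitting the log, and bounded effects

**Theorem 3** (Cost of an honest split). *For all $S\ge1$, $K\ge2$ and $M\in[1,\infty]$:*

(a) $\displaystyle\kappa_{\rm det}\asymp\sqrt{SK}+\frac{K}{\sqrt{\log K}}\min\Big\{M,\frac K{\sqrt{\log K}}\Big\}$;

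(b) $\kappa_{\rm split}\asymp K\sqrt S\,\min\{M,K\sqrt S\}$;

(c) *if $M=\infty$, then* $\kappa_{\rm split}\ge(z_{1-\alpha}+z_{1-\beta})^2\,S(K-1)^2$.

The proof is in Appendix A.5. A test that conditions on the training fold must allow for the chosen action being slightly harmful in every state, so it needs a gain $G_\theta$ of order $\sqrt S$. Theorem 1(a) shows that the greedy learner rarely makes such a choice. An unconditional certificate can use that fact.

For $S=7$ and $K=4$, at $\alpha=0.05$ and $\beta=0.2$, part (c) gives $\kappa_{\rm split}\ge389$, against $\lambda\approx21.4$.

*Remark* 1 (Where the $1/n$ law begins). Suppose $|Q-\bar Q|\le\sigma$, so that $M=\sqrt{n/(SK)}$. Part (b) puts the honest-split frontier at
$$\mathcal D/\sigma^2\asymp\min\big\{\sqrt{K/n},\ SK^2/n\big\}.$$
Read as a worst-case guarantee for the best learner of deterministic policies, the conjectured $1/n$ rate therefore holds from $n\asymp S^2K^3$ onwards. Below that size, $n$ times the frontier grows as $\sqrt n$.

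*Remark* 2 (Conditioning has the same cost). Let $M=\infty$. Suppose the greedy policy is fitted on all rows and the test has level $\alpha$ conditionally on the selected policy, as in [13, 14]. The frontier is then at least $4(1-\beta-\alpha)^2S(K-1)^2$ (Appendix A.5).

## 5. Discussion

The width of the band between detection and certification depends on what must be deployed and on how it is certified. In this model the band is empty for randomised policies. For deterministic policies it becomes wide when actions are numerous relative to states, and an honest split widens it further. The warning in [1] against in-sample Wald intervals stands. A valid licence, however, does not require a split.

These results have five limitations.

(i) They assume Gaussian outcomes, known variance, equal cells and independent rows. They do not cover the clustered observational logs audited in [1].

(ii) They are worst-case statements. The hard surfaces concentrate coupling in harmful actions, and a learner may certify much earlier on a more favourable surface.

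(iii) The baseline is the uniform logging policy. The increment over the best fixed rule is a different problem.

(iv) A licence certifies the sign of the improvement, with error probability taken over the whole log. It does not show that the improvement repays a cost.

(v) Formula (2) is asymptotic, and we give no rate of convergence. The finite-sample constants in the upper bounds are not optimised.

# Appendix A. Proofs for Section 4

We use two published facts.

- The function $r=\varphi/\Phi$, where $\varphi$ is the standard normal density, is convex and satisfies $-1<r'<0$ (Sampford [18]).
- Marginals of log-concave functions are log-concave (Prékopa [19]).

## Appendix A.1. Greedy selection dominates a softmax rule

For $L\ge0$, define $w_L(x)=e^x$ for $x\le L$ and $w_L(x)=e^L(1+x-L)$ for $x>L$. This function is convex, and $1+x\le w_L(x)\le e^x$.

**Lemma 1.** *Consider one state, with centred $\theta\in\mathbb R^K$ and greedy action $\hat a$. Let $y_0\in[0,\tau)$, $c=\tau-y_0$, $L=cy_0$ and $x=c\theta$. Draw $a'$ with probabilities proportional to $w_L(x_a)$. Then $x_{\hat a}$ is stochastically at least $x_{a'}$.*

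*Proof.* Centring does not change the maximiser, so we may take the noise to be independent across actions. With $F(v)=\prod_a\Phi(v-\theta_a)$,
$$\Pr(\hat a=a)=f(\theta_a),\qquad f(y):=\int r(v-y)F(v)\,dv .$$
Put $q=-r'/r$. Then $q(v)=v+r(v)$ and $0<q'<1$. Hence $r$ is log-concave, and so is $f$ by Prékopa's theorem. Also $f$ is convex, because $r$ is.

Let $V$ have density proportional to $r(v-y)F(v)$. The Gaussian tails justify differentiation under the integral, which gives
$$(\log f)'(y)=\mathbb E\,q(V-y),\qquad(\log f)''(y)=\operatorname{Var}q(V-y)-\mathbb E\,q'(V-y)\ge-1 .$$

We next bound the slope at zero. Since $r$ is convex and $\theta$ is centred,
$$\big(\log(F/\Phi^K)\big)'(v)=\sum_ar(v-\theta_a)-Kr(v)\ge0 .$$
So at $y=0$ the variable $V$ dominates, in likelihood ratio, a variable $V_0$ with density $Kr\Phi^K=K\varphi\Phi^{K-1}$. Integration by parts gives $m_K=\mathbb EV_0=(K-1)\mathbb E\,r(V_0)$. Because $q$ is increasing,
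$$(\log f)'(0)\ge\mathbb E\,q(V_0)=m_K+\frac{m_K}{K-1}=\tau .$$

It follows that $(\log f)'(y_0)\ge c$. By log-concavity, $w(x):=f(x/c)$ satisfies $w'\ge w$ on $(-\infty,L]$. For $x>L$, convexity gives
$$w(x)\le w(L)+(x-L)w'(x)\le(1+x-L)\,w'(x).$$
Thus $w/w_L$ is non-decreasing. Since $\Pr(\hat a=a)=w(x_a)$, the stochastic order follows. □

## Appendix A.2. Proof of Theorem 1

For parts (a) and (b), take $y_0=0$, so that $x=\tau\theta$. Write $\operatorname{av}$ for the average over actions within one state.

*Part (a).* By Lemma 1,
$$\mathbb Ee^{-x_{\hat a}}\le\frac{\operatorname{av}\,w_0(x)e^{-x}}{\operatorname{av}\,w_0(x)} .$$
The numerator is at most one, and the denominator is at least $\operatorname{av}(1+x)=1$. Multiply over the independent states.

*Part (b).* Fix $b\in(0,\frac12]$ and a state $s$. Put
$$N=\operatorname{av}\,w_0(x)e^{-bx},\quad D=\operatorname{av}\,w_0(x),\quad \nu=\operatorname{av}\,x_+,\quad \mathcal E_s=\operatorname{av}\frac{x^2}{1+|x|}\le2\nu .$$
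By centring, $D-N=\operatorname{av}g(x)$, where $g(x)=w_0(x)(1-e^{-bx})-bx$. The inequality $1-e^{-t}\ge t/(1+t)$ for $t\ge0$ gives
$$g(x)\ge b|x|\big(1-e^{-|x|/2}\big)\ge\frac{bx^2}{2+|x|}\quad(x<0),\qquad g(x)\ge\frac{b(1-b)x^2}{1+bx}\quad(x\ge0).$$
Hence $D-N\ge b\mathcal E_s/2$. By Jensen's inequality, also $D-N\ge b\nu^2/\{2(1+b\nu)\}$. Moreover $N\le D\le1+\nu$, and $N\le1/b$ because $w_0(x)e^{-bx}\le1/b$ everywhere.

If $\nu\le1$, then $(D-N)/N\ge b\mathcal E_s/4$. If $\nu>1$, then $N(1+b\nu)\le3\nu$, so $(D-N)/N\ge b\nu/6\ge b\mathcal E_s/12$. By Lemma 1,
$$\mathbb Ee^{-b\tau G}\le\prod_s(1+b\mathcal E_s/12)^{-1}\le\frac{12}{b\,\mathcal E(\theta)} .$$
Apply Markov's inequality with $b=1/(2+y)$, and use $12e<33$.

*Part (c).* Take $y_0=1$, so that $c=L=\tau-1\to\infty$ and $\|x\|\ge(u-o(1))K$. Let $U$ be the uniform distribution on the $K^S$ deterministic policies, and put
$$Y(\pi)=\sum_s\log w_L(x_{s,\pi(s)})\le\sum_sx_{s,\pi(s)} .$$
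The product of the state-wise rules in Lemma 1 has density proportional to $e^Y$ under $U$. Therefore
$$\Pr(G\le0)\le\frac{\mathbb E_U[e^Y;Y\le0]}{\mathbb E_Ue^Y}.\tag{3}$$

Let $v=\mathbb E_UY_+$. The tangent inequality $e^y\ge e^{1+v}(y-v)$ gives
$$\mathbb E_U[e^Y;Y>0]\ge ve^{1+v}\,U(Y\le0)\ge ve^{1+v}\,\mathbb E_U[e^Y;Y\le0].$$
So the right side of (3) is at most $1/\omega(v)$.

Put $\psi(x)=w_L(x)-1-x\ge0$ and $B=K^{-1}\sum_{s,a}\psi(x_{sa})$. Then $\mathbb E_Ue^Y\ge1+B$. If $B>L$, the right side of (3) is at most $1/L=o(1)$. It remains to show that $B\le L$ implies $v\ge u-o(1)$. We divide the cells into three groups.

- On cells with $x>L$, convexity gives $\psi(x)/x\ge\psi(L)/L$. Their entries sum to at most $KL^2/\psi(L)=o(K)$.
- On cells with $-\sqrt K\le x\le L$, we have $\psi(x)\ge x^2/(2+\sqrt K)$. Their squares sum to $o(K^2)$.
- On the set $\mathcal B$ of remaining cells, $\psi(x)\ge\sqrt K-1$. Hence $|\mathcal B|=o(K)$.

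The first two groups have Euclidean norm $o(K)$, so $\sum_{\mathcal B}|x_{sa}|\ge(u-o(1))K$.

Under $U$, a policy avoids $\mathcal B$ with probability at least $1-|\mathcal B|/K=1-o(1)$. Let $\mathcal B_s$ be the part of $\mathcal B$ in state $s$. Conditionally on avoiding $\mathcal B$, centring shows that $\sum_sx_{s,\pi(s)}$ has mean
$$\sum_s\frac{\sum_{a\in\mathcal B_s}|x_{sa}|}{K-|\mathcal B_s|}\ge u-o(1).$$
Finally, the non-negative difference $\sum_sx_{s,\pi(s)}-Y$ arises only from the first group, so its $U$-mean is $o(1)$. Thus $v\ge u-o(1)$. □

## Appendix A.3. A hard prior and a boundary test

**Lemma 2** (Hard prior). *Fix $u>0$, and put $\delta=(1+u)/\tau$. Let $J$ be a set of $j$ actions in state 1, where $1\le j\le1+\delta K$. For each action $a\notin J$ of that state, let $v_a=e_a-\mathbf 1_J/j\in\Theta$. Draw*
$$\theta=\delta\sum_{a\notin J}\xi_av_a,\qquad \xi_a\ \text{independent Bernoulli}\big(u/(1+u)\big).$$
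*As $K\to\infty$, $\|\theta\|^2\ge(1-o_P(1))u^2A^2/j$. Every procedure that returns a deterministic policy satisfies, on average over this prior,*
$$\Pr(\text{licence})\le\omega(u)\Pr(\text{false licence})+o(1).$$
*The error terms are uniform in $S$, $j$ and the procedure.*

*Proof.* The entries in $J$ contribute $\delta^2(\sum_a\xi_a)^2/j$ to $\|\theta\|^2$. The first claim follows from the law of large numbers.

The gain is positive exactly when $\hat\pi(1)=a$ for some $a\notin J$ with $\xi_a=1$. The event $E=\{\max_a\langle v_a,Z\rangle\le\tau+\sqrt\tau\}$ has probability $1-o(1)$, since this maximum is at most $m_K+O_P(1)$.

Suppose $\xi_a=1$, and let $\theta'=\theta-\delta v_a$. The prior mass of $\theta$ is $u$ times that of $\theta'$. Since $\|v_a\|^2\le2$, on $E$ we have
$$\frac{dP_\theta}{dP_{\theta'}}=\exp\big(\delta\langle v_a,X-\theta\rangle+\delta^2\|v_a\|^2/2\big)\le e^{1+u+o(1)} .$$
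Consequently
$$\Pr(\text{licence},\hat\pi(1)=a,\xi_a=1,E)\le ue^{1+u+o(1)}\Pr(\text{licence},\hat\pi(1)=a,\xi_a=0).$$
The events on the right are disjoint false licences. Sum over $a$, then add the probabilities of a false licence and of $E^c$. □

For $\theta\in\Theta_M$ and any $B,C\ge1$,
$$\|\theta\|^2\ge CB\min(M,B)\quad\Longrightarrow\quad\mathcal E(\theta)\ge\frac{\sqrt C\,\tau B}{2K}.\tag{4}$$
Indeed, $\mu=\min(M,\|\theta\|)\ge1$ bounds every entry, so $\mathcal E(\theta)\ge\tau\|\theta\|^2/(2K\mu)$. Also $\|\theta\|^2/\mu=\max(\|\theta\|^2/M,\|\theta\|)\ge\sqrt CB$.

**Lemma 3** (Boundary test). *Let $\Lambda_0=(132/\alpha)^2A\min(M,A)$. License the greedy policy when $\|X\|^2$ exceeds the $1-\alpha$ quantile of the $\chi^2_d$ law with noncentrality $\Lambda_0$. This procedure is valid.*

*Proof.* If $\|\theta\|^2\le\Lambda_0$, a licence has probability at most $\alpha$. Otherwise (4) with $B=A$ gives $\mathcal E(\theta)\ge66/\alpha$, and Theorem 1(b) gives $\Pr(G\le0)\le\alpha$. □

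## Appendix A.4. Proof of Theorem 2 and its corollary

The statistic $\|X\|^2$ has mean $d+\|\theta\|^2$ and variance $2d+4\|\theta\|^2$. Put $T=(\|X\|^2-d)/\sqrt{2d}$. If $\|\theta\|^2/\sqrt{2d}\to\ell<\infty$, then $T\Rightarrow\mathcal N(\ell,1)$. If $\ell=\infty$, then $T\to\infty$ in probability.

By passing to subsequences, we may assume that $A^2/\sqrt{2d}\to\varrho\in[0,\infty]$. When $\varrho>0$, necessarily $K\to\infty$.

*Case $\varrho=0$.* Here $\kappa_0\sim\zeta(0)\sqrt{2d}\sim\lambda$, and Proposition 1 gives the lower bound. In Lemma 3 we have $\Lambda_0=o(\sqrt d)$. That procedure therefore has power at least $1-\beta$ above $(1+o(1))\lambda$.

*Case $\varrho=\infty$.* Here $\kappa_0\sim u_\star^2A^2$. For $u<u_\star$, Lemma 2 with $j=1$ bounds the average licence probability of a valid procedure by $\alpha\omega(u)+o(1)$, and $\alpha\omega(u)<1-\beta$. Hence $\kappa_{\rm det}\ge(1-o(1))u^2A^2$. Let $u\uparrow u_\star$.

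For the upper bound, fix $u_\star<u_1<u_2<u_3$ and $\gamma$ with $1-\beta<\gamma<\min\{1,\alpha\omega(u_1)\}$. License the greedy policy if $\|X\|^2-d>u_2^2A^2$ and an independent coin with success probability $\gamma$ succeeds.

- If $\|\theta\|\le u_1A$, a licence has probability $o(1)$ by Chebyshev's inequality.
- If $\|\theta\|>u_1A$, Theorem 1(c) bounds the false-licence probability by $\gamma/\omega(u_1)+o(1)$, which is eventually below $\alpha$.
- If $\|\theta\|\ge u_3A$, the licence probability tends to $\gamma$.

Let $u_3\downarrow u_\star$.

*Case $0<\varrho<\infty$, lower bound.* Now $S\asymp K^3/\log^2K$. Fix $u\in(0,u_\star)$ and $\epsilon\in(0,1)$. In state 1, use the prior of Lemma 2 with $j=1$. Independently, draw the array for the other states uniformly from the sphere of squared radius $(1-\epsilon)\zeta(u)\sqrt{2d}$.

Average a valid procedure over the parameter and data of state 1. Its licence becomes a test that the other states have zero effects. By Lemma 2, this test has level at most $\alpha\omega(u)+o(1)$. By the Neyman–Pearson lemma, its average power is at most that of the chi-square test in dimension $d-K+1\sim d$. That power tends to
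$$\Phi\big((1-\epsilon)\zeta(u)+z_{\alpha\omega(u)}\big)<1-\beta .$$
With prior probability tending to one, $\|\theta\|^2\ge(1-\epsilon)\{u^2A^2+\zeta(u)\sqrt{2d}\}$. So $\kappa_{\rm det}$ is eventually at least this quantity. Optimise over $u$ and let $\epsilon\downarrow0$.

*Case $0<\varrho<\infty$, the certificate.* Let $\|\cdot\|_*$ be the Euclidean norm of the $\lceil\sqrt K\rceil$ entries of largest absolute value, and put $\hat u=\|X\|_*/A$. Since $\|Z\|_*=O_P(K^{1/4}\sqrt{\log K})$, we have $\hat u=\|\theta\|_*/A+o_P(1)$. Fix $\alpha'<\alpha$, and license the greedy policy when
$$1-\Phi(T-\varrho\hat u^2)\le\alpha'\omega(\hat u).\tag{5}$$
To check validity and power uniformly, it suffices to take an arbitrary sequence of parameters and pass to subsequences.

*Validity.* If $\mathcal E(\theta)\to\infty$, then $\Pr(G\le0)\to0$ by Theorem 1(b). Suppose instead that $\mathcal E(\theta)$ is bounded. By (4), we may assume $\|\theta\|/A\to v<\infty$.

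Every entry outside the largest $\lceil\sqrt K\rceil$ satisfies $\tau|\theta_{sa}|\le1+\sqrt K\,\mathcal E(\theta)$. The sum of $(\tau\theta_{sa})^2$ over these entries is therefore $O(K^{3/2})$. Hence $\hat u\to v$ in probability. Up to an event of probability $o(1)$, (5) coincides with
$$1-\Phi(T-\varrho v^2)\le\alpha'\omega(v).$$
This event depends only on $\|X\|$ and has probability at most $\alpha'\omega(v)+o(1)$. The event $G\le0$ depends only on $X/\|X\|$. By Theorem 1(c), its probability is at most $1/\omega(v)+o(1)$, a bound that is trivial when $v=0$.

These two events are asymptotically independent. To see this, put $\Lambda=\|\theta\|^2=O(\sqrt d)$ and $W=\langle\theta,X\rangle/\|X\|$. Under $P_0$, radius and direction are independent, and $dP_\theta/dP_0=\exp(\|X\|W-\Lambda/2)$. The exponent is the sum of a function of the radius, a function of the direction, and
$$(\|X\|-\sqrt d)(W-\Lambda/\sqrt d).$$
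Under $P_\theta$ these two factors are $O_P(1)$ and $O_P(d^{-1/4})$. So there is a product set of probability $1-o(1)$ on which their product is uniformly $o(1)$. The joint law of radius and direction is thus within $o(1)$ of a product law in total variation.

The false-licence probability is therefore at most $\alpha'+o(1)$, and the procedure is eventually valid.

*Power.* Let $\kappa_0'$ be (2) computed at level $\alpha'$, and suppose $\|\theta\|^2\ge(1+\epsilon)\kappa_0'$. We may assume that $\|\theta\|_*/A\to v$ and $\|\theta\|^2/\sqrt{2d}\to\ell$, with infinite limits allowed. Note that $\ell\ge\varrho v^2$.

If $\alpha'\omega(v)\ge1$, the probability of (5) tends to one. Otherwise it tends to
$$\Phi\big(\ell-\varrho v^2+z_{\alpha'\omega(v)}\big).$$
This exceeds $1-\beta$. When $\alpha'\omega(v)>1-\beta$, the reason is that $\ell\ge\varrho v^2$. When $\alpha'\omega(v)\le1-\beta$, it follows from the definition of $\kappa_0'$. Finally, let $\epsilon\downarrow0$ and $\alpha'\uparrow\alpha$, using continuity of the limit of $\kappa_0'/\sqrt{2d}$ in $\alpha'$. □

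*Corollary 1.* The two regimes are $\varrho=0$ and $\varrho=\infty$, which gives the stated frontiers.

In the first, choose $C\to\infty$ with $CA^2=o(\sqrt d)$. For $\|\theta\|^2\le CA^2$, the coupling test rejects with probability $\alpha+o(1)$. For larger $\|\theta\|$, (4) and Theorem 1(b) give $\Pr(G\le0)=o(1)$. At $\theta=0$ the false-licence rate is exactly $\alpha$.

In the second, the coupling test rejects with probability tending to one under the prior of Lemma 2 with $j=1$. The false-licence probability is therefore at least $1/\omega(u)-o(1)$ for every $u>0$. Let $u\downarrow0$. □

## Appendix A.5. Proof of Theorem 3 and Remark 2

*Part (a), upper bound.* By Chebyshev's inequality, the procedure of Lemma 3 has power at least $1-\beta$ once $\|\theta\|^2\ge C(\Lambda_0+\sqrt d)$, for a constant $C$ depending on $\alpha$ and $\beta$.

*Part (a), lower bound.* The first term follows from the standard detection argument [12]. Pair actions within states to form $N=S\lfloor K/2\rfloor\ge SK/3$ orthonormal contrasts. Give them independent symmetric coefficients $\pm\epsilon N^{-1/4}$, with $\epsilon\le1$. Then $\theta\in\Theta_1$ and $\|\theta\|^2=\epsilon^2\sqrt N$. The chi-square divergence of the mixture from $P_0$ is
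$$\cosh(\epsilon^2/\sqrt N)^N-1\le e^{\epsilon^4/2}-1 .$$
For small $\epsilon$, no level-$\alpha$ test has power $1-\beta$.

For the second term, apply Lemma 2 with $u=u_\star/2$ and $j=\max\{1,\lceil\delta K/M\rceil\}$. For large $K$ the prior is supported on $\Theta_M$, and
$$\frac{A^2}{j}\ge\frac{A^2}{1+(1+u)A/M}\ge\frac{A\min(M,A)}{2+u}.$$
Since $\alpha\omega(u)<1-\beta$, this proves the bound for all $K$ above a constant depending on $\alpha$ and $\beta$. For smaller $K$, the second term is bounded and the first absorbs it.

*Part (c).* Write $G_\theta(\pi)=\langle\theta,v_\pi\rangle$, where $(v_\pi)_{sa}=\mathbf 1[a=\pi(s)]-1/K$. Then $\|v_\pi\|^2=d/K\in[S/2,S]$. Condition on the split, the training fold and the selected policy $\pi$. The parameter
$$\theta'=\theta-G_\theta(\pi)_+\,v_\pi/\|v_\pi\|^2\tag{6}$$
belongs to the null hypothesis. The evaluation fold has at most $m$ rows in each cell. With $G^\star=\max_\pi G_\theta(\pi)$, the Neyman–Pearson lemma gives
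$$\Pr(\text{licence})\le\Phi\big(G^\star\sqrt{K/d}-z_{1-\alpha}\big).\tag{7}$$

Take $\theta=(y,\dots,y,-(K-1)y)$ in one state and zero elsewhere. Then $G^\star=y$ and $\|\theta\|^2=K(K-1)y^2$. By (7), the power is below $1-\beta$ whenever $y<\zeta(0)\sqrt{d/K}$. This proves (c).

*Part (b), lower bound.* Part (c) covers $M=\infty$. For finite $M$, fix $\epsilon=\min\{1/4,\zeta(0)/2\}$ and put
$$B=K\sqrt S,\qquad N=\lceil B/(3M)\rceil\le S\lfloor K/2\rfloor,\qquad y=\epsilon B/(2N)\le M/2 .$$
Assign the value $-y$ to $N$ cells, with at most $K/2$ in any state. Centre each state by giving its other cells a common value, which is at most $y$. Then
$$G^\star\le 2Ny/K=\epsilon\sqrt S,\qquad\|\theta\|^2\ge Ny^2\ge\epsilon^2B\min(M,B)/8 .$$
The shift in (6) changes each entry by at most $2\epsilon\le M/2$, so $\theta'\in\Theta_M$. Thus (7) applies and bounds the power by $\Phi(\sqrt2\epsilon-z_{1-\alpha})<1-\beta$.

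*Part (b), upper bound.* Split every cell in half. Each fold gives an independent observation of $\theta/\sqrt2$ with standard noise. Fit the greedy policy on the first fold, and apply the one-sided $z$-test in direction $v_{\hat\pi}$ on the second.

Put $h=z_{1-\alpha}+z_{1-\beta/2}$. The conditional power is at least $1-\beta/2$ when $G_{\theta/\sqrt2}(\hat\pi)\ge h\sqrt S$. Suppose $\|\theta\|^2\ge CB\min(M,B)$, with $B=K\sqrt S$. By (4),
$$\mathcal E(\theta/\sqrt2)\ge\mathcal E(\theta)/2\ge\tau\sqrt{CS}/4 .$$
By Theorem 1(b), the gain falls short of $h\sqrt S$ with probability at most $132(2+h)/\sqrt C$. This is at most $\beta/2$ for large $C$. □

*Remark 2.* The greedy learner selects $\pi$ on a convex cone $\mathcal C$. Conditionally on that cone, $X$ follows an exponential family with log-partition function $\|\theta\|^2/2+\log P_\theta(\mathcal C)$. The second term is concave by Prékopa's theorem. The Kullback–Leibler divergence between the conditional laws at $\theta$ and $\theta'$ is a Bregman divergence of this function, so it is at most $\|\theta-\theta'\|^2/2$.

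Take $\theta'$ from (6). Pinsker's inequality bounds the licence probability by $\alpha+\frac12G^\star\sqrt{K/d}$. The example in part (c) gives the claim. □

## References

[1] T. Dang, T.H. Phung, S.L. Nguyen, T. Nguyen, Action–outcome coupling: a pre-investment feasibility audit for offline reinforcement learning in supply chain operations, arXiv preprint (November 2026).

[2] C.F. Manski, Statistical treatment rules for heterogeneous populations, Econometrica 72 (2004).

[3] J. Stoye, Minimax regret treatment choice with finite samples, Journal of Econometrics 151 (2009).

[4] T. Kitagawa, A. Tetenov, Who should be treated? Empirical welfare maximization methods for treatment choice, Econometrica 86 (2018).

[5] B. Koch, W. Chou, A. Bibaut, N. Kallus, Policy learning with weak signals, arXiv:2610.10167 (2026).

[6] P.S. Thomas, G. Theocharous, M. Ghavamzadeh, High confidence policy improvement, ICML (2015).

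[7] Z. Li, E. Brunskill, A statistical test for the benefits of personalizing interventions, arXiv:2607.08951 (2026).

[8] R. Wang, The certification exponent: instance-optimal sequential certification of policy improvement from history dependent logs, arXiv:2610.24345 (2026).

[9] H. Bastani, O. Bastani, S. Chen, A hierarchy of policy learning problems, arXiv:2607.03385 (2026).

[10] W. Kong, G. Valiant, E. Brunskill, Sublinear optimal policy value estimation in contextual bandits, AISTATS (2020).

[11] H. Scheffé, A method for judging all contrasts in the analysis of variance, Biometrika 40 (1953).

[12] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer (2003).

[13] W. Fithian, D. Sun, J. Taylor, Optimal inference after model selection, arXiv:1410.2597 (2014).

[14] I. Andrews, T. Kitagawa, A. McCloskey, Inference on winners, Quarterly Journal of Economics 139 (2024).

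[15] J.J. Goeman, A. Solari, On selection and conditioning in multiple testing and selective inference, Biometrika 111 (2024).

[16] J. Chen, L. Lei, T. Sudijono, L. Sun, T. Xie, Compound selection decisions: an almost SURE approach, arXiv:2511.11862 (2025).

[17] J.I. Yellott, The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution, Journal of Mathematical Psychology 15 (1977).

[18] M.R. Sampford, Some inequalities on Mill's ratio and related functions, Annals of Mathematical Statistics 24 (1953).

[19] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged) 34 (1973).
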